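Claude

*Autonomous unpublished manuscript*

UDC 519.6

# ON THE BEST RATE OF DISCRETE APPROXIMATION OF SMOOTH VECTOR OPTIMIZATION PROBLEMS

A problem with $m\ge2$ criteria and $n\ge m$ variables is approximated by selecting the nondominated points of a prescribed net of $N$ points. We prove that if the problem has a regular Pareto point, then no sequence of nets, in almost any position, has Hausdorff error $o(N^{-1/(n+m-1)})$. Explicit nets in the cube attain this order for strongly concave criteria with Lipschitz gradients, and refining them near the solutions improves it to $N^{-1/(2m-2)}$. Without concavity the same nets lose $O(N^{-2/(n+m-1)})$ in the dominance tolerance, which is optimal in the worst case. On regular problems uniform random search is slower by at least a power of $\ln N$. For two criteria, cubic grids and infinitely many initial segments of the planar Sobol sequence are slower by a power of $N$ in the worst case.

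**Keywords:** vector optimization, discrete approximation, epsilon-dominance, lower bounds, optimal nets, random search.

## INTRODUCTION

We ask how accurately one can solve the problem

$$F(x)=(F_1(x),\dots,F_m(x))\to\max_{x\in X\subset\mathbb R^n}\tag{1}$$

by replacing the compact set $X$ with a finite net and deleting the dominated points of the net. This is the basis of the parameter space investigation method [2] and of random search. Norkin [1] proved that, for continuous $F$, the $\varepsilon$-nondominated points of such discrete problems approximate those of (1) from above and from below. He showed that the net needs to be refined only near the approximate solutions, and he raised the question of convergence of uniform random search. His theorem gives no rate and does not distinguish between nets.

The known estimates use the covering radius $h$ of the net, which is at least of order $N^{-1/n}$. For Lipschitz criteria the best covering is optimal in the worst case [3]. For two convex quadratic criteria, Ondes and Hunter [4] bounded the Hausdorff error by $O(\sqrt h)$, which gives $O(N^{-1/(2n)})$ at best. Space-filling nets with simulation errors are studied in [5]. Faster methods exist that use derivatives and return points outside the net [6], but they do not belong to this scheme. For smooth criteria we know of no earlier result that identifies the best rate over all nets.

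How fast can the convergence in [1] be, and which nets achieve this speed? It turns out that the covering radius does not determine the answer. A point at distance $\rho$ from a regular part of the Pareto set is dominated only by points of a thin plate, whose volume is of order $\rho^{n+m-1}$. A good net must meet such plates in all orientations. We derive from this a lower bound for arbitrary nets and construct nets that attain it. For two strongly concave smooth criteria on a cube, the exponent $1/(2n)$ is replaced by the optimal exponent $1/(n+1)$.

## PROBLEM SETTING

Throughout, $F$ is continuous and, except in Remark 2,

$$2\le m\le n,\qquad k=m-1.$$

Vector inequalities are componentwise, and a number added to a vector is added to every component. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the net or on the required accuracy.

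For $\varepsilon\ge0$, let $X^*(\varepsilon)$ be the set of $x\in X$ for which no $z\in X$ satisfies $F(z)>F(x)+\varepsilon$. Then $X^*=X^*(0)$ is the weakly Pareto optimal set. A *net* is a finite set $Y\subset X$. The approximate problem is

$$\tilde F(x)\to\max_{x\in Y},\qquad |\tilde F_i-F_i|\le\delta\ \text{ on }Y,\tag{2}$$

and $Y^*(\varepsilon)$ is its set of $\varepsilon$-nondominated points. Note that $Y^*(0)\subseteq Y^*(\varepsilon)$, and that each point of $Y\setminus Y^*(0)$ is dominated by a point of $Y^*(0)$. All lower bounds below concern exact values, $\tilde F=F$.

We measure accuracy in two ways. The *error* is the Hausdorff distance

$$\Delta(Y,\varepsilon)=d_H\bigl(Y^*(\varepsilon),X^*\bigr),$$

taken to be infinite if $Y$ is empty. The *loss of tolerance* is the least $\eta\ge0$ with $Y^*(\varepsilon)\subseteq X^*(\varepsilon+\eta)$. These quantities correspond to Remark 2 and to the first assertion of Theorem 1 in [1], respectively.

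The simplest examples are the *distance problems*

$$F_i(x)=-|x-a_i|^2,\qquad a_i\in X,\quad i=1,\dots,m.\tag{3}$$

If $X$ is convex, their set $X^*$ is the convex hull of the centres $a_i$.

A net could lie on $X^*$ by coincidence, so a lower bound for an individual problem must allow the position of the net to vary. We use rigid motions $\sigma p=Rp+t$, where $R\in SO(n)$ and $t\in\mathbb R^n$. They carry the measure $dR\,dt$, where $dR$ is the Haar probability measure.

## MAIN RESULTS

**Definition 1** (complete sets). A set $Y\subset X$ is *$\eta$-complete* if for every $z\in X^*$ there is $y\in Y$ with $F(y)\ge F(z)-\eta$.

**Definition 2** (regular points). An interior point $z_0$ of $X$ is *regular* if $F$ is of class $C^2$ near $z_0$ and:

- the only $x\in X$ with $F(x)\ge F(z_0)$ is $z_0$;
- the Jacobian $DF(z_0)$ has rank $k$, and $\sum_i\lambda_i\nabla F_i(z_0)=0$ for some $\lambda>0$;
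- the matrix $\sum_i\lambda_i\nabla^2F_i(z_0)$ is negative definite on $\ker DF(z_0)$.

The last two conditions are the classical second-order conditions of Smale's theory; see [6, 7].

**Definition 3** (skeleton nets). For an integer $q\ge1$, the net $\Gamma_q$ consists of the points of $[0,1]^n$ that have all coordinates in $q^{-2}\mathbb Z$ and at least $n-k$ coordinates in $q^{-1}\mathbb Z$.

Thus $\Gamma_q$ is a fine grid on the $k$-dimensional faces of a coarse grid, and

$$|\Gamma_q|\le\binom nk(q+1)^{n-k}(q^2+1)^k\le2^n\binom nk q^{n+k}.\tag{4}$$

The idea of meeting thin convex sets by a union of anisotropic grids goes back to Bambah and Woods [8].

Each statement below specifies which of the following assumptions it uses.

**B1.** $X=[0,1]^n$, $|\nabla F_i|\le L$, and the gradients $\nabla F_i$ are Lipschitz with constant $L$.

**B2.** $X$ is convex, and all functions $F_i(x)+\frac\mu2|x|^2$ are concave for some $\mu>0$.

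**B3.** Problem (1) has a regular point $z_0$.

**Lemma 1.** Let B3 hold. There are open neighbourhoods $W'\subset W\subset X$ of $z_0$, a number $\eta_0>0$, and bi-Lipschitz $C^1$ coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$ on $W$, with $u_i=F_i-F_i(z_0)$, such that

$$c|v(x)|\le\operatorname{dist}(x,X^*)\le C|v(x)|,\qquad x\in W'.\tag{5}$$

Moreover, if $x\in W'$, $y\in X$, $0\le\eta\le\eta_0$ and $F(y)\ge F(x)-\eta$, then $y\in W$ and

$$|u(y)-u(x)|+|v(y)|^2\le C\bigl(|v(x)|^2+\eta\bigr).\tag{6}$$

*Proof.* Since $\lambda_m>0$, the gradients of $F_1,\dots,F_k$ at $z_0$ are independent. Let $w$ be the orthogonal projection of $x-z_0$ onto $\ker DF(z_0)$. Then $(u,w)$ are local $C^2$ coordinates. Write $F_m=\Phi(u,w)$. By Definition 2, at the origin $\Phi_{u_i}=-\lambda_i/\lambda_m$, $\Phi_w=0$, and $\Phi_{ww}$ is negative definite.

The implicit function theorem gives a $C^1$ solution $w(u)$ of $\Phi_w=0$. Put $v=w-w(u)$ and $H(u)=\Phi(u,w(u))$. Let $W$ be a small product of balls in the coordinates $(u,v)$. On $W$ we have

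$$F_m=H(u)-Q,\qquad -C\le\partial H/\partial u_i\le-c,\qquad c|v|^2\le Q\le C|v|^2.$$

Suppose that $F(y)\ge F(x)-\eta$, where $x$ is close to $z_0$ and $\eta$ is small. Compactness and the first condition of Definition 2 force $y\in W$. Since $u(y)-u(x)\ge-\eta$, the mean value theorem gives

$$H(u(y))-H(u(x))\le-c|u(y)-u(x)|+C\eta.$$

Together with $F_m(y)\ge F_m(x)-\eta$, this proves (6).

If $v(x)=0$, then (6) with $\eta=0$ gives $y=x$, so $x\in X^*$. If $v(x)\ne0$, then $x$ is dominated by the point with coordinates $(u(x)+s,0)$ for small $s>0$. Hence near $z_0$ the set $X^*$ is the $k$-dimensional $C^1$ manifold $v=0$. After shrinking $W'$ we obtain (5). ∎

**Lemma 2.** Let the net $Y$ in (2) be $\eta$-complete. Then $Y^*(\varepsilon)\subseteq X^*(\varepsilon+\eta+2\delta)$ for all $\varepsilon\ge0$. If B2 holds, then also

$$\Delta(Y,\varepsilon)\le\sqrt{2(\varepsilon+\eta+2\delta)/\mu}.\tag{7}$$

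*Proof.* We use the merit function $g(x)=\max_{z\in X}\min_i(F_i(z)-F_i(x))$; see [9]. Clearly $X^*(\varepsilon)=\{g\le\varepsilon\}$, and every maximizer $z$ belongs to $X^*$. Suppose that $x\in Y$ and $g(x)>\varepsilon+\eta+2\delta$. A point $y\in Y$ with $F(y)\ge F(z)-\eta$ then satisfies $\tilde F(y)>\tilde F(x)+\varepsilon$. This proves the inclusion.

Let B2 hold. For $\lambda$ in the unit simplex, let $z_\lambda$ maximize $F_\lambda=\sum\lambda_iF_i$ on $X$. Then

$$F_\lambda(z_\lambda)-F_\lambda(x)\ge\tfrac\mu2|x-z_\lambda|^2.\tag{8}$$

By the minimax theorem, $g(x)=\min_\lambda(F_\lambda(z_\lambda)-F_\lambda(x))$. So $X^*$ is the set of all $z_\lambda$, and $g(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$. This bounds the distance from each point of $Y^*(\varepsilon)$ to $X^*$.

Conversely, choose $y\in Y$ with $F(y)\ge F(z_\lambda)-\eta$, and then $y'\in Y^*(0)$ with $\tilde F(y')\ge\tilde F(y)$. By (8), $\frac\mu2|y'-z_\lambda|^2\le\eta+2\delta$. ∎

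The next proof uses the standard method of rounding through a vertex of a polytope, as in [10].

**Lemma 3.** Let B1 hold. For every $z\in X^*$ there is $p\in\Gamma_q$ such that

$$\|p-z\|_\infty\le q^{-1},\qquad |F_i(p)-F_i(z)|\le nLq^{-2},\quad i=1,\dots,m.$$

*Proof.* Let $E$ be the smallest face of the cube containing $z$, possibly the cube itself. The restriction of $DF(z)$ to the directions of $E$ has rank at most $k$. Otherwise some direction would be mapped to $(1,\dots,1)$, and a small step along it would dominate $z$.

Let $Q\subset E$ be a closed cell of side $1/q$ of the coarse grid on $E$, with $z\in Q$. Take a vertex $y$ of the nonempty polytope $\{y\in Q:DF(z)(y-z)=0\}$. By the rank bound, at most $k$ coordinates of $y$ lie outside $q^{-1}\mathbb Z$. Round them to the nearest multiples of $q^{-2}$. The resulting point $p$ lies in $Q\cap\Gamma_q$, and

$$|F_i(p)-F_i(z)|\le|\nabla F_i(z)\cdot(p-y)|+\tfrac L2|p-z|^2\le\frac{L(\sqrt k+n)}{2q^2}.\qquad∎$$

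We now prove the main lower bound. It allows the net to be cut down to a vicinity of the solutions, as suggested in Remark 1 of [1].

**Theorem 1** (lower bound for arbitrary nets). Let B3 hold and let $\alpha,T>0$. There are $K,c,\rho_0>0$ with the following property. Let $P\subset\mathbb R^n$ be finite, let $0<\rho\le\rho_0$, and let $G$ be a set of motions with $|t|\le T$ and of measure at least $\alpha$. Suppose that for each $\sigma\in G$ there are $\varepsilon\ge0$ and $Y\subseteq\sigma P\cap X$ such that

- $Y$ contains all points of $\sigma P\cap X$ within distance $K\rho$ of $X^*$;
- $\Delta(Y,\varepsilon)\le\rho$.

Then

$$|P|\ge c\rho^{-(n+m-1)}.$$

*Proof.* Since $Y^*(0)\subseteq Y^*(\varepsilon)$, every $\sigma\in G$ has two properties.

(a) Every point of $X^*$ is within $\rho$ of $\sigma P$.

(b) Every $x\in\sigma P\cap X$ with $\rho<\operatorname{dist}(x,X^*)\le K\rho$ is dominated by some $y\in\sigma P\cap X$ with $\operatorname{dist}(y,X^*)\le\rho$.

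We shall show that for many motions (b) produces many pairs of net points, while each pair can serve only a small set of motions.

*Step 1: choice of motions.* Let $e$ be a unit normal to the manifold $X^*$ at $z_0$. For $z,z'\in X^*$ close to $z_0$ we have $|(z-z')\cdot e|\le|z-z'|/2$. Hence there is a compact neighbourhood $S\subset W'$ of $z_0$ in $X^*$ such that, for all small $s\ge0$,

$$s/2\le\operatorname{dist}(z+se,X^*)\le s,\qquad z\in S.\tag{9}$$

Write $\sigma-se$ for the motion $p\mapsto\sigma p-se$. Let $K\ge10$. Let $G'$ consist of those $\sigma\in G$ for which $\sigma-se$ has property (a) for some $s\in[8\rho,(K-2)\rho]$. This is the intersection of $G$ with a closed set.

On a line $\{\sigma-se:s\in\mathbb R\}$, no two elements of $G\setminus G'$ are at a distance in $[8\rho,(K-2)\rho]$. So $G\setminus G'$ meets each interval of length $(K-2)\rho$ in a set of measure at most $8\rho$. If $K\rho\le1$, Fubini's theorem bounds the measure of $G\setminus G'$ by $C(n,T)/K$. Fix $K$ so that this is at most $\alpha/2$. Then $G'$ has measure at least $\alpha/2$. From now on constants may depend on $K$, and $\rho_0$ is sufficiently small.

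*Step 2: each motion gives many pairs.* Fix a maximal $\rho$-separated subset $P'$ of $P$. Let $\sigma\in G'$, with the corresponding $s$. For each $z\in S$ there is $p'\in P'$ such that $x=\sigma p'$ is within $2\rho$ of $z+se$. Then $x\in W'$, and (9) gives

$$2\rho\le\operatorname{dist}(x,X^*)\le K\rho.$$

As $z$ runs through a maximal $5\rho$-separated subset of $S$, we obtain at least $c\rho^{-k}$ different points $p'$.

For each of them, (b) provides a dominating point $y=\sigma p$, $p\in P$, with $|x-y|\ge\rho$. By (5) and (6), we have $|v(x)|,|v(y)|\le C\rho$ and $|u(x)-u(y)|\le C\rho^2$. Therefore $|x-y|\le C\rho$. Since $u$ is of class $C^2$, also $|Du(y)(x-y)|\le C\rho^2$. Thus at least $c\rho^{-k}$ pairs $(p,p')\in P\times P'$ satisfy

$$\rho\le|p'-p|\le C\rho,\tag{10}$$

$$\sigma p\in W,\qquad|v(\sigma p)|\le C\rho,\qquad|Du(\sigma p)\,R(p'-p)|\le C\rho^2.\tag{11}$$

*Step 3: each pair serves few motions.* Since $P'$ is $\rho$-separated, at most $C|P|$ pairs satisfy (10). Fix one of them. Replace the variable $t$ by $y=Rp+t$, so that the measure becomes $dR\,dy$. The first two conditions in (11) confine $y$ to a set of volume at most $C\rho^{n-k}$.

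Fix such a $y$. The vector $R(p'-p)/|p'-p|$ is uniformly distributed on the unit sphere. The $k$ singular values of $Du(y)$ are bounded away from zero on $W$. So the last condition in (11) requires the projection of this vector onto a fixed $k$-dimensional subspace to have length at most $C\rho$. This has probability at most $C\rho^k$. Hence (11) holds on a set of motions of measure at most $C\rho^n$.

Integrating the number of pairs over $G'$ gives $\frac\alpha2c\rho^{-k}\le C|P|\rho^n$. ∎

**Corollary.**

1) Let B3 hold, and let $P_N\subset\mathbb R^n$ be any sets with $|P_N|\le N$. For almost every motion $\sigma$, the nets $Y_N=\sigma P_N\cap X$ satisfy

$$\limsup_{N\to\infty}N^{1/(n+m-1)}\inf_{\varepsilon\ge0}\Delta(Y_N,\varepsilon)>0.\tag{12}$$

2) For any nets $Y_N\subset X=[0,1]^n$ with $|Y_N|\le N$, relation (12) holds for almost every choice of the centres in (3).

3) For every net $Y\subset X=[0,1]^n$ with $|Y|\le N$, some problem (3) has $\Delta(Y,\varepsilon)\ge cN^{-1/(n+m-1)}$ for all $\varepsilon\ge0$. Here $c$ depends only on $n$ and $m$.

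*Proof.* The infimum may be taken over rational $\varepsilon$, so it is measurable. Suppose that (12) fails on a bounded set of motions of measure $2\alpha>0$. For every $\theta>0$ and all large $N$, Theorem 1 then applies with $\rho=\theta N^{-1/(n+k)}$. It gives $N\ge c\theta^{-(n+k)}N$, which is false for small $\theta$.

Now fix affinely independent centres $a_i$ and consider (3) on a large ball. The barycentre of the centres is a regular point. If all $\sigma^{-1}a_i$ lie in the cube, then the error of $\sigma Y$ for the centres $a_i$ equals the error of $Y$ for the centres $\sigma^{-1}a_i$. Motions preserve Lebesgue measure on $(\mathbb R^n)^m$, so assertion 2 follows from assertion 1 and Fubini's theorem.

For assertion 3, choose the $a_i$ inside the cube. The motions with all $\sigma^{-1}a_i$ in the cube form a bounded set of positive measure, and Theorem 1 applies to it. ∎

**Theorem 2** (accuracy of skeleton nets). Let B1 hold, $Y=\Gamma_q$, $N=|Y|$ and $\eta=nLq^{-2}$, so that $\eta\le CN^{-2/(n+m-1)}$. Then:

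1) $Y^*(\varepsilon)\subseteq X^*(\varepsilon+\eta+2\delta)$ for all $\varepsilon\ge0$;

2) if $\varepsilon\ge\eta+2\delta$, every point of $X^*$ is within $\sqrt n/q$ of $Y^*(\varepsilon)$;

3) if B2 holds and $\varepsilon+\delta=O(\eta)$, then $\Delta(Y,\varepsilon)=O(N^{-1/(n+m-1)})$.

*Proof.* The bound on $\eta$ follows from (4). By Lemma 3 the net is $\eta$-complete, so Lemma 2 gives assertions 1 and 3.

For $z\in X^*$, take the point $p$ of Lemma 3. If $\tilde F(y)>\tilde F(p)+\varepsilon$ with $\varepsilon\ge\eta+2\delta$, then $F(y)>F(p)+\eta\ge F(z)$, which is impossible. So $p\in Y^*(\varepsilon)$. ∎

The Corollary shows that the order in assertion 3 is optimal. The order in assertion 1 is optimal too, even for a fixed positive tolerance, which is the setting of [1].

**Theorem 3** (lower bound for the loss of tolerance). There are $c,\varepsilon_0>0$, depending only on $n,m,L$, with the following property. For every nonempty net $Y\subset[0,1]^n$ with $|Y|\le N$ and every $\varepsilon\in[0,\varepsilon_0]$, some problem satisfying B1 has

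$$Y^*(\varepsilon)\not\subseteq X^*\bigl(\varepsilon+cN^{-2/(n+m-1)}\bigr).$$

*Proof.* Fix $x\in Y$ and define $\eta$ by $2^nk^kN\eta^{(n+k)/2}=1/4$. Around each point of $Y$ take the box with half-sides $k\eta$ in the first $k$ coordinates and $\sqrt\eta$ in the others. Their total volume is at most $1/4$. So some point $z$ of the cube with $|z_1-x_1|\ge1/4$ lies in none of them. Put

$$\ell_i(y)=y_i-z_i\quad(i\le k),\qquad\ell_m=-\sum_{i\le k}\ell_i,\qquad G_i(y)=\ell_i(y)-|y-z|^2.$$

If $G(y)>-\eta$, then summing the components gives $|y-z|^2<\eta$. Also all $\ell_i(y)>-\eta$, and hence all $|\ell_i(y)|<k\eta$. By the choice of $z$, every $y\in Y$ therefore has a component $G_i(y)\le-\eta$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ and $\varphi(s)=0$ for $|s|\ge1/4$. Put $\chi(y)=\varphi(y_1-x_1)$ and

$$F=\theta(1-\chi)G-\chi\,(\varepsilon+\theta\eta).$$

This function satisfies B1 if $\theta$ and $\varepsilon_0$ are small enough in terms of $n,m,L$. All components of $F(x)$ equal $-\varepsilon-\theta\eta$, and every $y\in Y$ has a component $F_i(y)\le-\theta\eta$. So $x\in Y^*(\varepsilon)$. On the other hand, $F(z)=0$, so $x\notin X^*(\varepsilon+\theta\eta/2)$. ∎

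We next determine the gain from refining near the solutions, using a subdivision scheme in the spirit of [11]. Fix $\kappa\ge2$ and put $\eta_j=nL4^{-j}$ and $Y_0=\Gamma_1$. At stage $j$, evaluate the criteria on $Y_j$ with error at most $\eta_j$ and select $Z_j=Y_j^*(3\eta_j)$. Let $Y_{j+1}$ consist of the points of $\Gamma_{2^{j+1}}$ within $\kappa2^{-j}$ of $Z_j$ in the maximum norm. Put $N_j=|Y_0|+\dots+|Y_j|$.

**Theorem 4** (refinement near the solutions). Let B1 hold. Then:

1) $Z_j$ is $\eta_j$-complete and $Z_j\subseteq X^*(6\eta_j)$;

2) under B2, $N_j\le C\eta_j^{-(m-1)}$ and $d_H(Z_j,X^*)\le CN_j^{-1/(2m-2)}$;

3) under B3, for small $\eta$, every $\eta$-complete set has at least $c\eta^{-(m-1)}$ points, however it is obtained.

*Proof.* For $z\in X^*$, let $p_j$ be the point of Lemma 3 with $q=2^j$. Then $p_0\in Y_0$. If $p_j\in Y_j$, then $p_j\in Z_j$, as in the proof of Theorem 2. Since $\|p_{j+1}-p_j\|_\infty\le2\cdot2^{-j}$, it follows that $p_{j+1}\in Y_{j+1}$. Induction and Lemma 2 prove assertion 1.

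Under B2, (7) gives $d_H(Z_j,X^*)\le C2^{-j}$. Adding two inequalities (8) gives $\mu|z_\lambda-z_{\lambda'}|\le L\|\lambda-\lambda'\|_1$. So $X^*$ is a Lipschitz image of a $k$-dimensional simplex. The set $Y_{j+1}$ lies within $C2^{-j}$ of $X^*$ and thus meets at most $C2^{jk}$ coarse cells of side $2^{-j-1}$. Each cell contains at most $C2^{jk}$ points of the net. Hence $N_j\le C4^{jk}$, which proves assertion 2.

Under B3, apply (6) to the points $x\in X^*\cap W'$, for which $v(x)=0$. As $y$ ranges over the points of an $\eta$-complete set lying in $W$, the balls of radius $C\eta$ around $u(y)$ must cover a fixed open subset of $\mathbb R^k$. This proves assertion 3. ∎

Finally we compare the customary nets with the optimum. Dominance is transitive, so the uniform random search described in [1] holds exactly the nondominated points among all points sampled so far.

**Theorem 5** (random search, grids and Sobol points). Let $X=[0,1]^n$ and $\tilde F=F$.

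1) Let $Y_N$ consist of the first $N$ terms of a sequence of independent uniform points, and put $r_N=(\ln N/N)^{1/(n+m-1)}$. Under B3, almost surely $\Delta(Y_N,0)\ge cr_N$ for all large $N$. Under B1 and B2, if $X^*\subset\operatorname{int}X$, almost surely $\Delta(Y_N,0)\le Cr_N$ for all large $N$.

2) Let $Y=\{0,1/q,\dots,1\}^n$, $q\ge8$ and $N=|Y|$. Some problem (3) with $m=2$ has $\Delta(Y,\varepsilon)\ge N^{-1/(2n)}/6$ for all $\varepsilon\ge0$.

3) Let $n=2$, let $M\ge4$ be a power of two, and let $Y$ consist of the first $N=2^{2M-1}$ points of the Sobol sequence. Some problem (3) with $m=2$ has $\Delta(Y,\varepsilon)\ge(2N)^{-1/4}/6$ for all $\varepsilon\ge0$.

*Proof of assertion 1.* Put $\rho=(\theta\ln N/N)^{1/(n+k)}$. The constants below do not depend on $\theta$.

For the lower bound, choose $J\ge c\rho^{-k}$ points $u^j$ in a small fixed ball around $0\in\mathbb R^k$, at mutual distances at least $\rho$. By (6), a point of

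$$A_j=\{|u-u^j|\le\rho^2,\ \rho\le|v|\le2\rho\}$$

can be dominated only by points of

$$B_j=\{|u-u^j|\le C\rho^2,\ |v|\le C\rho\}\supset A_j.$$

For large $N$ the sets $B_j$ are disjoint, and both $A_j$ and $B_j$ have volume of order $\rho^{n+k}$. If $B_j$ contains exactly one sample point and this point lies in $A_j$, then the error is at least $c\rho$ by (5).

For a Poisson sample of mean size $N$ these $J$ events are independent. For large $N$, each has probability

$$N\operatorname{vol}(A_j)\,e^{-N\operatorname{vol}(B_j)}\ge N^{-C\theta}.$$

Conditioning on exactly $N$ points multiplies probabilities by at most $3\sqrt N$. So the probability that none of the events occurs is at most $3\sqrt N\exp(-JN^{-C\theta})$. This is summable for small $\theta$, and the Borel–Cantelli lemma applies.

For the upper bound, let $z\in X^*$. As in Lemma 3, the gradients at $z$ lie in a $k$-dimensional subspace. Let $\pi$ be the orthogonal projection onto it. For small $\rho$, the plate

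$$\{y:|y-z|\le\rho,\ |\pi(y-z)|\le\rho^2\}$$

lies in $X$ and has volume at least $c\rho^{n+k}$. On it $F(y)\ge F(z)-2L\rho^2$.

Take these plates for a $\rho^2$-dense subset of $X^*$ with at most $C\rho^{-2n}$ points. The probability that the sample misses one of them is at most $C\rho^{-2n}N^{-c\theta}$, which is summable for large $\theta$. Thus almost surely $Y_N$ is eventually $3L\rho^2$-complete, and (7) applies.

*Proof of assertions 2 and 3.* Suppose that $x\in Y\cap[1/4,3/4]^n$, and that an open slab of width $w\le1/8$ has $x$ on its boundary and contains no point of $Y$. Choose orthonormal coordinates with origin $x$ in which the slab is $0<y_1<w$. The centres

$$a_1=(1/8,0,\dots,0),\qquad a_2=(-1/8,\sqrt w/2,0,\dots,0)$$

lie in $X$. A point $y$ dominating $x$ satisfies

$$|y|^2<y_1/4,\qquad y_1/4<\sqrt w\,y_2-|y|^2\le w/4,$$

so it lies in the slab. Hence $x\in Y^*(0)$. The distance from $x$ to the line through $a_1$ and $a_2$ is $\sqrt w/(4\sqrt{1+4w})\ge\sqrt w/6$. Taking $w=1/q$ proves assertion 2.

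For a polynomial $A(t)=\sum A_it^i$ over the field with two elements, put $\psi(A)=\sum A_i2^{-i-1}$. The generating matrices of the planar Sobol sequence are the identity matrix and the Pascal matrix modulo 2. (Goda [12] used this structure to find unusually close pairs of Sobol points.) So $Y$ consists of the points

$$(\psi(A),\psi(B)),\qquad B(t)=A(t+1),\quad\deg A\le2M-2.$$

In particular $(1/2,1/2)\in Y$. We show that no point of $Y$ satisfies

$$0<|\psi(A)-\psi(B)|\le2^{-M}.\tag{13}$$

Assertion 3 then follows with $w=2^{-M}=(2N)^{-1/2}$.

Assume (13), and let $j$ be the first index with $A_j\ne B_j$. By symmetry we may take $A_j=1$. Then, in real arithmetic,

$$\psi(A)-\psi(B)=\sum_{i>j}(1+A_i-B_i)2^{-i-1}.$$

All terms are nonnegative and infinitely many are positive. So (13) forces $A_i\ne B_i$ for $j\le i\le M-1$.

The polynomial $E=t(t+1)(A+B)$ is nonzero, has degree less than $2M$, and satisfies $E(t+1)=E(t)$. It is divisible by $t^{j+1}$, hence also by $(t+1)^{j+1}$, so $j+1<M$. Since $A+B\equiv t^j+\dots+t^{M-1}\pmod{t^M}$, we can write

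$$E(t)=t^{j+1}+t^MH(t),\qquad\deg H<M,\quad H(0)=0.$$

As $M$ is a power of two, $(t+1)^M=t^M+1$. The identity $E(t)=E(t+1)$ becomes

$$t^{j+1}+t^MH(t)=(t+1)^{j+1}+H(t+1)+t^MH(t+1).$$

The terms of degree at least $M$ give $H(t)=H(t+1)$. The remaining terms then give $H(t)=t^{j+1}+(t+1)^{j+1}$. Thus $H(0)=1$, a contradiction. ∎

**Remark 1.** Theorem 1 also limits the gain from cutting a prescribed net down to a vicinity of the solutions. Count the points of $\sigma P\cap X$ within $\rho$ of $X^*$ and integrate over all motions. Under the hypotheses of the theorem, the integral is at least $c|P|\rho^{n-k}\ge c\rho^{-(2m-2)}$. If $P$ lies in a fixed bounded set, only a fixed bounded set of motions contributes. The mean number of evaluations over these motions is then at least of the order attained in Theorem 4.

**Remark 2.** For $m>n\ge2$, under B1 and B2 and with exact values, the best worst-case order of the error is $N^{-1/(2n-1)}$. The lower bound follows from the Corollary by repeating criteria. For the upper bound, take $\varepsilon=0$ and the net $\Gamma_q$ with $k=n-1$.

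Let $x$ be a net point at distance $d\ge2\sqrt n/q$ from $X^*$, and let $z$ attain $g(x)$. The half of the segment $[x,z]$ adjacent to $z$ contains a point with a coordinate in $q^{-1}\mathbb Z$. By concavity, this point improves every criterion at $x$ by at least $g(x)/2\ge\mu d^2/4$. Rounding it to the net costs at most $nLq^{-2}$. So $x$ is dominated unless $d\le C/q$.

Conversely, the gradient of $F_\lambda$ at $z_\lambda$ is orthogonal to the smallest face of the cube containing $z_\lambda$. The nearest coarse node on this face therefore loses at most $nLq^{-2}$ in $F_\lambda$, and so does any point dominating that node. By (8), some nondominated net point is within $C/q$ of $z_\lambda$.

## CONCLUSIONS

We have found the best rates for the approximation scheme of [1] with prescribed nets, for $2\le m\le n$ criteria with Lipschitz gradients on a cube. For sufficiently small tolerances, the best worst-case loss of tolerance has order $N^{-2/(n+m-1)}$. For strongly concave criteria, the best worst-case Hausdorff error has order $N^{-1/(n+m-1)}$. Skeleton nets attain both orders. The second cannot be improved on any problem with a regular point, for almost any position of the nets.

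Under strong concavity, refinement near the solutions removes $n$ from the exponent, although the constants still depend on $n$. On regular strongly concave problems with an interior Pareto set, uniform random search misses the optimal order by exactly the factor $(\ln N)^{1/(n+m-1)}$. The lower bounds for grids and Sobol points are worst-case statements, in which the problem depends on $N$. The behaviour of Sobol points in dimensions above two is not settled here.

1. Norkin B.V. On the approximation of vector optimization problems // Kibernetika i vychislitel'naya tekhnika. — 2015. — 179.
2. Sobol I.M., Statnikov R.B. Selection of optimal parameters in problems with multiple criteria. 2nd ed. — Moscow: Drofa, 2006. (In Russian).
3. Žilinskas A. On the worst-case optimal multi-objective global optimization // Optimization Letters. — 2013. — 7. — P. 1921–1928.
4. Ondes B.E., Hunter S.R. An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization // Optimization Letters. — 2023. — 17. — P. 45–74.
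5. Ondes B.E., Hunter S.R. Global multi-objective simulation optimization: error bounds and convergence rates // Optimization Online. Electronic preprint. — 2025.
6. Lovison A. Singular continuation: generating piecewise linear approximations to Pareto sets via global analysis // SIAM J. on Optimization. — 2011. — 21. — P. 463–490.
7. Smale S. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: Dynamical Systems. — New York: Academic Press, 1973. — P. 531–544.
8. Bambah R.P., Woods A.C. On a problem of Danzer // Pacific J. of Mathematics. — 1971. — 37. — P. 295–301.
9. Tanabe H., Fukuda E.H., Yamashita N. New merit functions for multiobjective optimization and their properties // Optimization. — 2024. — 73.
10. Beck J., Fiala T. "Integer-making" theorems // Discrete Applied Mathematics. — 1981. — 3. — P. 1–8.
11. Dellnitz M., Schütze O., Hestermeyer T. Covering Pareto sets by multilevel subdivision techniques // J. of Optimization Theory and Applications. — 2005. — 124. — P. 113–136.
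12. Goda T. The Sobol' sequence is not quasi-uniform in dimension 2 // Proceedings of the American Mathematical Society. — 2024. — 152. — P. 3209–3213.
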